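\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Gaussian mean shift detection]{Gaussian mean shift detection by the Cauchy--Schwarz inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abdalla, Paouris and Vershynin proved that, under regularity assumptions, a correlation functional determines how large a shift of a Gaussian vector must be before it can be detected, both in the worst case and under a prior.

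We give a short, self-contained proof of their theorem. Both upper bounds come from one elementary lemma: a statistic with unit second moment under the null and a large mean under a shift yields an explicit test for twice that shift. The worst-case bound needs no regularity, a fact first obtained by Zheng and Wang.
\end{abstract}

\maketitle

\section{Introduction}
The second moment method is the standard way to show that a signal in Gaussian noise cannot be detected \cite{IS}. Matching tests are usually designed one problem at a time, and much of the effort goes into the fluctuations of the test statistic under the alternative.

This note starts from a simple question: {\em under the alternative, is it enough to know the mean of the statistic?} It is, provided that we may double the signal. This leads to a short proof of the main theorem of Abdalla, Paouris and Vershynin \cite{APV}, whose two testing problems we now recall.

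\subsection{The worst-case problem}
Throughout, $Z$ is a standard Gaussian vector in $\R^n$ with law $\gamma_n$, and $T\subseteq S^{n-1}$ is nonempty. We observe $X$ and must decide between
\[
H_0: X=Z\qquad\text{and}\qquad H_a: X=Z+rt\quad\text{for an unknown fixed }t\in T.
\]
(The shift is $-rt$ in \cite{APV}; replacing $X$ by $-X$ exchanges the two conventions.) We identify a test with the Borel set $A$ on which it accepts $H_0$. The {\em critical radius} $r(T)$ is the infimum of all $r>0$ for which some $A$ satisfies
\begin{equation}\label{eq:errors}
\PP(Z\notin A)\le0.1,\qquad \sup_{t\in T}\PP(Z+rt\in A)\le0.1.
\end{equation}

\subsection{The Bayesian problem}
Let $\mathcal P(T)$ denote the probability measures supported on $T$. In the Bayesian problem, $t$ is drawn from $\mu\in\mathcal P(T)$ independently of $Z$. Replacing the supremum in \eqref{eq:errors} by the $\mu$-average defines the radius $r_\mu(T)$, so $r_\mu(T)\le r(T)$.

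\subsection{Main result}
For independent $t,t'\sim\mu$, put
\[
\kappa_\mu(T):=\sup_{p\ge1}\left(\frac{\E|\langle t,t'\rangle|^p}{p!}\right)^{1/p},
\qquad
\kappa(T):=\inf_{\mu\in\mathcal P(T)}\kappa_\mu(T).
\]
The proofs are valid whether $p$ runs over the integers or over the reals, with $p!=\Gamma(p+1)$. Both quantities are positive, since $\E\langle t,t'\rangle^2=\|\E\,tt^{\mathsf T}\|_F^2\ge1/n$.

\begin{theorem}\label{thm:main}
For every nonempty $T\subseteq S^{n-1}$ and every $\mu\in\mathcal P(T)$,
\[
r_\mu(T)\ge\frac1{\sqrt{2\kappa_\mu(T)}}
\qquad\text{and}\qquad
\frac1{\sqrt{2\kappa(T)}}\le r(T)\le\frac6{\sqrt{\kappa(T)}}.
\]
If $\mu$ is $(m,\delta)$-regular (Definition~\ref{def:regular}) with $\delta<0.1$, then also
\[
r_\mu(T)\le\frac{C(\delta)}{\sqrt{\kappa_\mu(T)}}.
\]
\end{theorem}

This contains all four assertions of \cite[Theorem 1.1]{APV}, with the same hypothesis on $\mu$ and none on $T$. Proposition~\ref{prop:lower} gives the lower bounds. The upper bounds are Theorems~\ref{thm:bayes} and~\ref{thm:worst}. Each is obtained by choosing a statistic in Lemma~\ref{lem:test}.

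\subsection{Related literature}
The upper bounds in \cite{APV} use two counting tests, one with a single threshold and one with many. Each is analyzed under the alternative through stochastic domination and a variance bound. In the worst case, the required control of the counts is the regularity hypothesis itself, which must then be checked for each set.

The closest work is that of Zheng and Wang \cite[Theorem 2 and Corollary 3]{ZW}, who removed this hypothesis and proved $r(T)\le8/\sqrt{\kappa(T)}$ for all $T$. They pass to the closure of $T$, checking that $\kappa$ is unchanged, and use weak compactness to find a prior of maximal Hellinger affinity with the null. They differentiate the affinity to bound the errors of its likelihood ratio test. They then compare the affinity with a second moment at half the amplitude, using the reverse H\"older inequality of Chen, Dafnis and Paouris \cite{CDP}. From this they deduce a counterpart of our Lemma~\ref{lem:test} for compact sets, still with the affinity-maximizing test \cite[Lemma 1]{ZW}. They also report a second proof of the comparison step, by Gaussian rotation, in a supplement that we have not seen. We therefore claim no novelty for the worst-case statement, for the doubling of the signal, or for the use of a rotation.

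The simplification here is to build the test directly from the statistic and to bound its type II error by the single chain of inequalities \eqref{eq:chain}. The affinity never appears, so it need not be maximized, differentiated or compared with a second moment. No compactness or continuity of $\kappa$ is needed, and no functional inequality is quoted. The only existence result we use is that a closed convex set in a Hilbert space has a point of least norm. The same lemma also gives the Bayesian bound, which is not part of \cite[Corollary 3]{ZW}.

The middle of \eqref{eq:chain} amounts to a special case of Borell's reverse hypercontractivity \cite{Borell}, an inequality that Nagda and Wein \cite[Lemma B.1]{NW} use to boost bounded tests. The second moment lower bound, the idea of minimizing an $L^2$ norm over priors, and the hyperbolic cosine statistic are classical; see Ingster and Suslina \cite{IS}. Lemma~\ref{lem:norm} is a variant of an estimate in the proof of \cite[Corollary 3]{ZW}.

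\section{Lower Bounds from the Second Moment}
This section fixes notation and recalls the classical argument, which is also the one used in \cite{APV,ZW}. Write $\|\cdot\|$ for the norm of $L^2(\gamma_n)$. The density of $Z+a$ with respect to $\gamma_n$ is $\ell_a(x)=e^{\langle a,x\rangle-|a|^2/2}$. For $f\in L^2(\gamma_n)$ and $a,a'\in\R^n$,
\begin{equation}\label{eq:shift}
\E f(Z+a)=\E f(Z)\ell_a(Z),\qquad \E\,\ell_a(Z)\ell_{a'}(Z)=e^{\langle a,a'\rangle}.
\end{equation}
Hence the mixture densities $\Lambda_{\mu,r}:=\E_{t\sim\mu}\,\ell_{rt}$ satisfy
\begin{equation}\label{eq:gram}
\E\,\Lambda_{\mu,r}(Z)\Lambda_{\mu,r'}(Z)=\E\, e^{rr'\langle t,t'\rangle},\qquad r,r'\in\R.
\end{equation}

\begin{proposition}\label{prop:lower}
We have $r_\mu(T)\ge(2\kappa_\mu(T))^{-1/2}$ for every $\mu\in\mathcal P(T)$. Consequently, $r(T)\ge(2\kappa(T))^{-1/2}$.
\end{proposition}

\begin{proof}
Let $r^2\kappa_\mu(T)\le1/2$ and $\Lambda=\Lambda_{\mu,r}$. Expanding the exponential in \eqref{eq:gram},
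\[
\|\Lambda-1\|^2=\|\Lambda\|^2-1\le\sum_{k\ge1}\big(r^2\kappa_\mu(T)\big)^k\le1.
\]
For any Borel set $A$ and $t\sim\mu$, Cauchy--Schwarz now gives
\[
\PP(Z\in A)-\PP(Z+rt\in A)=\E\big(1-\Lambda(Z)\big)\big(\one_A(Z)-\tfrac12\big)\le\tfrac12.
\]
A test with both errors at most $0.1$ would make the left side at least $0.8$. This proves the first claim, and the second follows from $r(T)\ge\sup_\mu r_\mu(T)$.
\end{proof}

\section{Upper Bound: The Bayesian Problem}
We first describe the test used for both upper bounds, and then apply it to regular priors.

\subsection{The smoothed square test}
Let $Z'$ be an independent copy of $Z$. Then $Z_\pm:=(Z\pm Z')/\sqrt2$ are two independent standard Gaussian vectors. For a Borel function $h:\R^n\to[0,\infty]$, define the Ornstein--Uhlenbeck average
\[
Uh(x):=\E\, h\Big(\frac{x+Z'}{\sqrt2}\Big).
\]
For nonnegative Borel functions $h$ and $k$ we have:
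\begin{enumerate}
\item[(a)] $\E[h(Z_+)\mid Z]=\E[h(Z_-)\mid Z]=Uh(Z)$, because $Z'$ is symmetric;
\item[(b)] $\int k\,Uh\,d\gamma_n=\int h\,Uk\,d\gamma_n$, because $(Z,Z_+)$ and $(Z_+,Z)$ have the same law;
\item[(c)] $U[h(\cdot+a)]=(Uh)(\cdot+\sqrt2\,a)$, by definition.
\end{enumerate}
Given a statistic, we square it, average it twice, and compare with a threshold.

\begin{lemma}[A large mean suffices]\label{lem:test}
Let $f:\R^n\to\R$ be Borel with $\|f\|=1$, let $M>0$, and set
\[
A:=\{x:\ UU(f^2)(x)\le M\}.
\]
Then $\PP(Z\notin A)\le1/M$. Moreover, $\PP(Z+2a\in A)\le1/M$ for every $a\in\R^n$ such that $\E f(Z+a)\ge M$.
\end{lemma}

\begin{proof}
\textbf{Under $H_0$.} By (a), $U$ preserves Gaussian means. So $UU(f^2)(Z)$ has mean $1$, and Markov's inequality applies.

\textbf{Under $H_a$.} Put $g=f(\cdot+a)$ and $B=A-2a$. We must bound $\beta:=\gamma_n(B)$, and may assume $\beta>0$. Applying (c) twice shows that $B=\{UU(g^2)\le M\}$. Therefore
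\begin{equation}\label{eq:chain}
\begin{aligned}
(M\beta)^2
&\le\big(\E\, g(Z_+)\one_B(Z_-)\big)^2
&&\text{($Z_+$, $Z_-$ are independent)}\\
&\le\E\Big(\E\big[g(Z_+)\one_B(Z_-)\mid Z\big]^2\Big)
&&\text{(Cauchy--Schwarz)}\\
&\le\int U(g^2)\;U\one_B\,d\gamma_n
&&\text{(Cauchy--Schwarz given $Z$, and (a))}\\
&=\int_B UU(g^2)\,d\gamma_n\ \le\ M\beta
&&\text{(by (b))}.
\end{aligned}
\end{equation}
Hence $M\beta\le1$.
\end{proof}

\subsection{Regular priors}
The following is \cite[Definition 3.1]{APV}. We write $C_0$ for the absolute constant that appears there.

\begin{definition}[Regularity]\label{def:regular}
Call $\mu\in\mathcal P(T)$ $(m,\delta)$-regular if, for some $u\in(0,1]$ and some orthonormal vectors $v_1,\dots,v_N$ with $1\le m\le N\le n$, the set
\[
S:=\{t:\ |\langle t,v_j\rangle|\ge u\text{ for at least $m$ indices }j\}
\]
has $\mu(S)\ge1-\delta$, and $\kappa_\mu(T)\le C_0u^2/\big(1+\log_+(N/m^2)\big)$.
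\end{definition}

\begin{theorem}\label{thm:bayes}
Let $\mu$ be $(m,\delta)$-regular with $0\le\delta<0.1$, and put $M=1/(0.1-\delta)$. Then
\[
r_\mu(T)^2\le\frac{8C_0\log(2M)}{\kappa_\mu(T)}.
\]
\end{theorem}

\begin{proof}
Let $\theta=NM^2/m^2$, define $b>0$ by $\cosh(b^2)=1+\theta$, and take
\[
f:=\frac1{\sqrt{N\theta}}\sum_{j=1}^N\Big(\frac{\ell_{bv_j}+\ell_{-bv_j}}2-1\Big).
\]
By \eqref{eq:shift}, the summands are orthogonal with squared norm $\cosh(b^2)-1=\theta$, so $\|f\|=1$. For $r=b/u$ and $t\in S$, the same identities give
\begin{equation}\label{eq:cosh}
\E f(Z+rt)=\frac1{\sqrt{N\theta}}\sum_{j=1}^N\big(\cosh(br\langle t,v_j\rangle)-1\big)\ge\frac{m\theta}{\sqrt{N\theta}}=M.
\end{equation}
At radius $2r$, the test of Lemma~\ref{lem:test} thus has type I error at most $1/M\le0.1$ and average type II error at most $1/M+\delta=0.1$. Hence $r_\mu(T)^2\le4b^2/u^2$. It remains to note that
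\[
b^2\le\log(2+2\theta)\le2\log(2M)\Big(1+\log_+\frac N{m^2}\Big)\le2\log(2M)\,\frac{C_0u^2}{\kappa_\mu(T)}.\qedhere
\]
\end{proof}

\section{Upper Bound: The Worst-Case Problem}
For a general set, the statistic is the point nearest to the origin in the closed convex hull of the shifted densities. We first check that this hull is far from the origin.

\begin{lemma}\label{lem:norm}
For every $\mu\in\mathcal P(T)$ and $r>0$, we have $\|\Lambda_{\mu,r}\|^2\ge2^{\,r^2\kappa_\mu(T)-1}$.
\end{lemma}

\begin{proof}
Put $\xi=r^2\langle t,t'\rangle$, and define $q\ge1$ by $2^q=2\|\Lambda_{\mu,r}\|^2$. By \eqref{eq:gram} and Cauchy--Schwarz,
\[
\E e^{|\xi|}\le\E e^{\xi}+\E e^{-\xi}\le\|\Lambda_{\mu,r}\|^2+\|\Lambda_{\mu,r}\|\,\|\Lambda_{\mu,-r}\|=2^q.
\]
Jensen's inequality gives $\E e^{|\xi|/q}\le2$. Since $x^p/p!\le e^x-1$ for $x\ge0$ and $p\ge1$,\footnote{For non-integer $p$, integrate the bound $x^{p-1}/\Gamma(p)\le e^x$, which follows from $\Gamma(p)\ge\int_x^\infty y^{p-1}e^{-y}\,dy\ge x^{p-1}e^{-x}$.} we obtain $\E|\xi|^p/p!\le q^p$ for all $p\ge1$. That is, $r^2\kappa_\mu(T)\le q$.
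\end{proof}

\begin{theorem}\label{thm:worst}
Every nonempty $T\subseteq S^{n-1}$ satisfies $r(T)\le6/\sqrt{\kappa(T)}$.
\end{theorem}

\begin{proof}
Let $r=3/\sqrt{\kappa(T)}$, and let $h$ be the point of least norm in the closed convex hull of $\{\ell_{rt}:t\in T\}$ in $L^2(\gamma_n)$. Every finite convex combination of the $\ell_{rt}$ is some $\Lambda_{\mu,r}$, and so has squared norm at least $2^8$ by Lemma~\ref{lem:norm}. Hence $\|h\|\ge16$.

Minimality of $h$ on the segment from $h$ to $\ell_{rt}$ gives $\int h\,(\ell_{rt}-h)\,d\gamma_n\ge0$. By \eqref{eq:shift}, a Borel version $f$ of $h/\|h\|$ therefore satisfies
\[
\E f(Z+rt)\ge\|h\|\ge16\qquad\text{for every }t\in T.
\]
Lemma~\ref{lem:test} gives one test whose errors at radius $2r$ are at most $1/16<0.1$ for all $t\in T$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
In \cite[Theorem 4.4]{APV}, the factor in front of $\kappa(T)^{-1/2}$ is the parameter $C_r$ of the regularity hypothesis. Here it is $6$ for every set. For a set that is regular with $C_r<6$, their numerical factor is smaller, while the conclusion $r(T)\asymp\kappa(T)^{-1/2}$ is the same.
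\end{remark}

\subsection{An application: sparse vectors}
Lemma~\ref{lem:test} also shortens the main example of \cite{APV}, the set $T_s$ of $s$-sparse unit vectors. Take $f$ and $r$ as in the proof of Theorem~\ref{thm:bayes}, with the canonical basis, $N=n$, $m=s$, $u=s^{-1/2}$ and $M=10$. The function $y\mapsto\cosh\sqrt y$ is convex, so Jensen's inequality over $s$ coordinates containing the support of $t$ shows that \eqref{eq:cosh} holds for every $t\in T_s$. Thus
\[
r(T_s)^2\le4s\operatorname{arcosh}\Big(1+\frac{100\,n}{s^2}\Big)\lesssim
\begin{cases}
s\log(en/s^2),&s\le\sqrt n,\\
\sqrt n,&s>\sqrt n.
\end{cases}
\]
These are the upper bounds on $r(T_s)$ in \cite[Theorem 4.12]{APV}.

\section{Declaration of AI Use}
This note, including its proofs, was produced by an AI system.

\end{document}
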